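# Scaling Law for Stochastic Gradient Descent in Quadratically Parameterized Regression with Sketched Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic parameterization improves the scaling law of Stochastic Gradient Descent (SGD) in linear regression when the model is given the leading eigen-coordinates of the data. For linear models, these coordinates can be replaced by a Gaussian sketch without changing the law. This paper asks whether the same holds for the quadratic model, and shows that it fails in both directions.

Let the spectrum and the signal decay with exponents $\alpha>\beta>1$, and let $M$ be the sketch size and $T$ the sample size. From polynomial up to stretched-exponential width, the best excess risk of stable SGD from the mean-field initialization is $(T\log^{\alpha-1}M)^{-(\beta-1)/(\alpha+\beta-1)}$, up to powers of $\log T$. At polynomial width this is worse than the linear model. Once $\log M$ exceeds an explicit power of $T$, one-pass SGD with rectified weights attains the minimax rate $T^{-1+1/\beta}$ for every $\alpha>\beta>1$, which is better than the rate known with the eigenbasis. The cause is gradient noise, which selects among the random features and thereby builds a Newton-type preconditioner.

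## 1 Introduction

Neural scaling laws describe the excess risk as a power of the model size and the sample size (Kaplan et al., 2020). Their standard theoretical model is infinite-dimensional linear regression with eigenvalues $\lambda_i\asymp i^{-\alpha}$ and signal $\lambda_i(w_i^*)^2\asymp i^{-\beta}$. On hard tasks, where $\alpha>\beta$, one-pass SGD on a linear model misses the minimax rate, because the leading directions limit the step size available to the others.

Ding et al. (2025) proved that feature learning narrows this gap. They train the predictor $\langle x,v^{\odot2}\rangle$ on the top $M$ eigen-coordinates of $x$, and each coordinate acquires a learning rate proportional to its target coefficient. They remark that these coordinates resemble the sketched covariates of Lin et al. (2024). For a linear model, the two choices do give the same law. Coordinate-wise squaring depends on the basis, however, and a learner rarely knows the eigenbasis. *What is the scaling law of the quadratic model when its covariates really are sketched?*

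We study the predictor $f(x)=\sum_{j\le M}(v_j)_+^2\langle z_j,x\rangle$, where the $z_j$ are standard Gaussian. We bound its excess risk by $D^{1-\beta}$, with effective dimension

$$
D=\min\Big\{\underbrace{T^{\frac1\beta}}_{\text{statistical limit}},\ \underbrace{\max\big\{(T\log^{\alpha-1}M)^{\frac1{\alpha+\beta-1}},\ (T\log^{2\alpha-1}M)^{\frac1{2\alpha}}\big\}}_{\text{limit set by the width}}\Big\}. \tag{1}
$$

The model size thus enters through a power of $\log M$. The table compares the resulting exponents of $1/T$, which increase strictly from top to bottom.

| Model trained by one-pass SGD | Exponent |
|---|---|
| Quadratic, sketch of polynomial width (this paper, sharp) | $(\beta-1)/(\alpha+\beta-1)$ |
| Linear | $(\beta-1)/\alpha$ |
| Quadratic, eigenbasis (Ding et al., 2025) | $2(\beta-1)/(\alpha+\beta)$ |
| Quadratic, very wide sketch (this paper, minimax) | $(\beta-1)/\beta$ |

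One mechanism explains both extremes. Gradient noise shrinks each weight at a rate proportional to the variance of its feature. In a sketch of polynomial size all features have nearly the same variance, so the shrinkage only obstructs learning. A much larger sketch contains rare features that almost avoid the leading directions. The noise moves the weight onto these features, and the step size can then grow.

The main difficulty is that the weights concentrate on an exponentially small, data-dependent fraction of the features. We handle this with variational inequalities, which do not require a pointwise approximation of the weights.

Our contributions are as follows:

- We prove the upper bound (1), and a matching lower bound over all stable step-size rules for $\log M\le T^{c}$.
- We show that the wide model reaches the minimax rate on every hard power-law task. It needs no momentum, explicit preconditioner, data reuse or knowledge of the eigenbasis.

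## 2 Related Works

**Linear Regression.** Lin et al. (2024) derive the scaling law of SGD on Gaussian sketches. The minimax rate $T^{-1+1/\beta}$ appears in Zhang et al. (2024) and in Wan and Fang (2026, Theorem 3.1). Known routes toward it on hard tasks change the optimizer, for example by multiple passes (Pillaud-Vivien et al., 2018) or momentum (Ferbach et al., 2025). Wan and Fang reach it with momentum when $\beta\ge\alpha^2/(2\alpha-1)$, and in all cases by adding an estimated preconditioner. Their method is computationally efficient. Our minimax result is not, and its purpose is to identify what width and noise alone can do.

**Feature Learning.** The closest work is Ding et al. (2025). HaoChen et al. (2021) study the shrinkage of quadratic weights by noise, and Pesme et al. (2021) show that it is proportional to the feature variance. Bordelon et al. (2025) predict the gradient-flow exponent $2(\beta-1)/(\alpha+\beta-1)$, in our notation, for a two-layer linear network. Our sample exponent at polynomial width is half of that. General finite-width bounds for mean-field dynamics deteriorate exponentially with training time (Mei et al., 2019). Here a width exponential in a power of $T$ is actually needed by stable SGD.

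**Exponential Weights.** The update of $v$ has the form of the Prod algorithm (Cesa-Bianchi et al., 2007). Van der Hoeven et al. (2018) show that exponential weights with a Gaussian prior can yield Online Newton Step. Our total weight resembles the Gaussian mixture martingale (Abbasi-Yadkori et al., 2011) and the matrix potential of Mhammedi and Koolen (2020). These works supply the Gaussian picture in Section 5. We also use PAC-Bayesian martingale bounds in the manner of Seldin et al. (2012), and we measure accumulated gradients in the inverse-covariance norm, following Bach and Moulines (2013).

## 3 Set up

### 3.1 Notation

The analysis uses the eigenbasis of the covariance $H=\mathrm{diag}(\lambda_i)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean pairing and norm, and $\langle w,w'\rangle_H=\sum_i\lambda_iw_iw_i'$. The vectors $w_{\le D}$ and $w_{>D}$ keep the indicated coordinates and set the others to zero.

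Put $L=\log T$ and $\ell=\log M$. Constants $c,C>0$ depend only on the constants in the assumptions, and $T$ is sufficiently large. Both $f\lesssim g$ and $f=\widetilde O(g)$ mean $f\le L^Cg$, and $\asymp$ means both directions. **Powers of $\ell$ are never hidden.**

### 3.2 Sketched Quadratic Model

Let $\pi$ be the law of an i.i.d. $\mathcal N(0,1)$ sequence. Draw the rows $z_1,\dots,z_M\sim\pi$ independently of each other and of the data. A parameter $v\in\mathbb R^M$ represents the predictor
$$
f_v(x)=\langle w,x\rangle,\qquad w=\sum_{j=1}^M(v_j)_+^2\,z_j .
$$
The response is $y=\langle w^*,x\rangle+\xi$, and the excess risk is $R(w)=\|w-w^*\|_H^2$. Pairings with $x$ are almost surely convergent series.

### 3.3 Data Distribution Assumptions

**Assumption 3.1 (Gaussian data and noise).** The coordinates $x_i\sim\mathcal N(0,\lambda_i)$ and the noise $\xi\sim\mathcal N(0,\sigma^2)$ are independent, and $\sigma>0$ is fixed.

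**Assumption 3.2 (Power laws).** For some $\alpha>\beta>1$, the sequences $\lambda_i i^{\alpha}$ and $\lambda_i(w_i^*)^2i^{\beta}$ lie between two positive constants.

Both assumptions are in force throughout. The sketch is rotation invariant, so the independence of the $x_i$ is only a choice of coordinates. The signs of $w^*$ are arbitrary.

### 3.4 Algorithm

> **Algorithm 1 (SGD).** Start from $v_j^0=M^{-1/2}$. For $t=0,\dots,T-1$, draw a fresh pair $(x_t,y_t)$ and set
> $$r_t=f_{v^t}(x_t)-y_t,\qquad v_j^{t+1}=v_j^t-\eta_t\,r_t\,\langle z_j,x_t\rangle\,(v_j^t)_+ .$$
> Let $w^t$ be the vector represented by $v^t$. Output $\bar w=\sum_{t<T}\eta_tw^t\big/\sum_{t<T}\eta_t$.

While the weights are positive, this is the update of Ding et al. applied to the sketched covariates. The rectifier retires a feature whose weight crosses zero. For the upper bound we use the geometric warm-up
$$
\eta_t=T^{-1/2}K^{\alpha t/(2T)},\qquad 1\le K\le K_*:=T^{\frac{2\alpha-\beta}{\beta(2\alpha-1)}} . \tag{2}
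$$

## 4 Convergence Analysis

**Theorem 4.1 (Upper bound).** There is a constant $C_0\ge10$ with the following property. Let $M\ge T^{C_0}$, and use the schedule (2) with $K=\min\{\ell/C_0,K_*\}$. Then, with probability at least $0.95$,
$$
R(\bar w)\lesssim D^{1-\beta},
$$
where $D$ is given by (1).

In the lower bound, $\eta_t\ge0$ may be any function of the sketch and of the earlier samples. Call a run *stable* if $\eta_t^2(R(w^t)+\sigma^2)\le\ell^{-6}$ for all $t<T$. This condition keeps the relative change of every weight small in each step. It holds, for example, if $\eta_t\le\ell^{-4}$ and the risk stays below $\ell$.

**Theorem 4.2 (Lower bound).** There is $c_0>0$ such that the following holds for $T^{C_0}\le M\le\exp(T^{c_0})$ and every step-size rule. With probability at least $0.95$, if the run is stable, then
$$
\min_{t\le T}R(w^t)\gtrsim\big(T\ell^{\alpha-1}\big)^{-\frac{\beta-1}{\alpha+\beta-1}} .
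$$
The same bound holds for $R(\bar w)$ if, in addition, $1+\sum_t\eta_tR(w^t)\le\ell\sum_t\eta_t$.

For moderate width the two theorems meet.

**Corollary 4.3.** Let $T^{C_0}\le M\le\exp(T^{c_0})$. With probability at least $0.95$, the run of Theorem 4.1 is stable, all its weights stay positive, and
$$
R(\bar w)\asymp\big(T\log^{\alpha-1}M\big)^{-\frac{\beta-1}{\alpha+\beta-1}} .
$$

For large width the statistical limit is reached.

**Corollary 4.4.** If $\log M\ge C_0K_*$, the run of Theorem 4.1 satisfies $R(\bar w)\lesssim T^{-1+1/\beta}$ with probability at least $0.95$. If moreover $\log M\le2C_0K_*$ and $\beta>\frac{2\alpha^2+2\alpha-1}{3\alpha-1}$, the same holds for the model without the rectifier.

For example, at $(\alpha,\beta)=(6,5)$ the unrectified update has exponent $2/5$ at polynomial width and $4/5$ at the width of Corollary 4.4. The exponent in the eigenbasis is $8/11$.

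**Remark 4.5 (Scope).** We do not prove that (1) is tight for $T^{c_0}<\log M<C_0K_*$. The lower bound concerns stable runs from the stated initialization, whose total weight $\|v^0\|^2$ is one. It does not cover very large initializations, under which the model behaves like a linear one. The upper bound is for the averaged output.

## 5 Proof Sketch of Theorem 4.1

This section is heuristic. The complete proof is in Appendix A.

### 5.1 Selection

The weight of a feature $z$ is proportional to $\prod_{s<t}(1-\eta_sr_s\langle x_s,z\rangle)_+^2$. To second order this equals
$$
\exp\big(\langle\theta,z\rangle-\tau\|z\|_H^2\big),\qquad \theta=-2\sum_{s<t}\eta_sr_sx_s,\quad \tau\approx\sum_{s<t}\eta_s^2r_s^2 .
$$
Integrating against $\pi$ gives $w\approx m(I+2\tau H)^{-1}\theta$, where $m$ is the total weight. The noise has therefore whitened the first $k=\tau^{1/\alpha}$ directions. The features that carry the weight have $\pi$-measure about $e^{-Ck}$, so a finite sketch supports this picture only for $k\le c\log M$.

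### 5.2 Estimation

The total weight adjusts itself to $m^2\approx(\|w\|^2+\tau)/k$, and direction $i$ is learned when $\eta Tm\lambda_i\ge1$. The two terms in $m^2$ give the two branches of the maximum in (1). We control the accumulated error by a quadratic potential on the orthogonal complement of the truncated target. The projection removes the one direction in which the noise-induced shrinkage is large.

### 5.3 Finite Width

The difference between the finite-width and infinite-width predictions is far smaller than the label noise. The two runs can therefore be coupled to have *identical* residuals, and the approximation error does not propagate.

## 6 Conclusions

Truncation and sketching are not interchangeable for the quadratic model. At polynomial width the sketch turns its advantage over the linear model into a loss, and at sufficiently large width it makes SGD minimax optimal. The infinite-width scaling law of a feature-learning model can thus have a different exponent from the law at every large polynomial width. Tightness in the intermediate range and a last-iterate upper bound remain open.

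## A Proofs of Main Results

Define
$$
\gamma_t=\eta_tr_t,\qquad \phi_t(z)=\gamma_t\langle x_t,z\rangle,\qquad \rho_t(z)=\prod_{s<t}(1-\phi_s(z))_+^2 .
$$
In Algorithm 1 we have $w^t=\frac1M\sum_j\rho_t(z_j)z_j$. Until Section A.5 we study the *infinite-width run*, in which $w^t=\int z\rho_t\,d\pi$, under (2) with any $K\in[1,K_*]$. Put
$$
m_t=\int\rho_t\,d\pi,\quad p_t=\rho_t\pi/m_t,\quad \mu_t=\mathbb E_{p_t}z,\quad \delta_t=w^t-w^*,\quad R_t=R(w^t),
$$
$$
\bar\gamma_t^2=\eta_t^2(R_t+\sigma^2),\quad \tau_t=\sum_{s<t}\bar\gamma_s^2,\quad \theta_t=-2\sum_{s<t}\gamma_sx_s,\quad \kappa_t=\kappa(\tau_t),
$$
where $\kappa(\cdot)$ is defined in Lemma C.1. Thus $w^t=m_t\mu_t$. Let $\mathcal F_t$ be generated by the samples before step $t$. Given $\mathcal F_t$, we have $\gamma_t\sim\mathcal N(0,\bar\gamma_t^2)$ and $\mathbb E[\gamma_tx_t\mid\mathcal F_t]=\eta_tH\delta_t$.

On $\{\rho_t>0\}$,
$$
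\log\rho_t(z)=\langle\theta_t,z\rangle-\sum_{s<t}g(\phi_s(z)),\qquad g(a)=-2a-2\log(1-a). \tag{3}
$$
For small $\epsilon$, we have $g(a)\ge(1-\epsilon)\min\{a^2,\epsilon^2\}$ for all $a<1$, and $g(a)\le(1+\epsilon)a^2$ for $|a|\le\epsilon$.

**Scales.** For $k\in[1,K_*]$ set
$$
D=\max\big\{(Tk^{\alpha-1})^{\frac1{\alpha+\beta-1}},(Tk^{2\alpha-1})^{\frac1{2\alpha}}\big\},\qquad \mathcal E=D^{1-\beta},\qquad W=D^{\frac{\alpha-\beta+1}2},
$$
$$
u=k^\alpha,\quad \eta=\sqrt{u/T},\quad S=\eta T,\quad V=\max\{W,\sqrt u\},\quad \omega=\sqrt k\,V/S,\quad \hat m=S\sqrt{\mathcal E}/k .
$$
A subscript $t$ means evaluation at $k_t=K^{t/T}$, which agrees with (2). The definition of $D$ says that $D^{2\alpha}=Tk^{\alpha-1}V^2$. Hence
$$
\omega W^2=\mathcal EV^2,\qquad \omega=\max\{\mathcal E,\sqrt{k/T}\}. \tag{4}
$$
Moreover $k(T/k)^{1/(2\alpha)}\le D\le T^{1/\beta}$, with $D=T^{1/\beta}$ at $k=K_*$. So for $\Theta=T^c$ with $c$ small enough,
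$$
D/T\le\mathcal E,\qquad \omega(k/D)^{\alpha-1}\le\mathcal E,\qquad \max\{\mathcal E,\ k/D,\ \omega^2/\mathcal E\}\le\Theta^{-20}. \tag{5}
$$
In particular $S\sqrt{\mathcal E}\ge\sqrt{uD}$ and $\hat m\ge1$. Since $\log D$ is nondecreasing and $1$-Lipschitz in $\log k$, both $\mathcal Eu/k$ and $\eta\sqrt{\mathcal E}$ are nondecreasing in $k$. Finally, put $\epsilon=\Theta^4\sqrt{\mathcal E}\le\Theta^{-6}$.

### A.1 High-Probability Events

The following three statements hold together with probability $1-o(1)$. Sections A.2–A.4 are deterministic on this event.

**(G1)** By Gaussian tail bounds, for all $t<T$, $i\ge1$ and $n\le T$,
$$
|\gamma_t|\le L\bar\gamma_t,\quad x_{t,i}^2\le C\lambda_i\log(Ti),\quad |\langle x_t,w^*_{\le n}\rangle|\le L,\quad \mathbb E_{p_t}\langle x_t,z\rangle^2\le L^2\,\mathbb E_{p_t}\|z\|_H^2 .
$$

**(G2)** Fix $t\le T$ and $\epsilon=\epsilon_t$. Let $X(z)=\sum_{s<t}\min\{\phi_s(z)^2,\epsilon^2\}$. Let $\bar X(z)$ be the same sum with each term replaced by its conditional mean given $\mathcal F_s$.

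Each term $a$ satisfies $e^{\pm a/\epsilon}\le1\pm a/\epsilon+a$. Hence $\exp(\pm(X-\bar X)/\epsilon-\bar X)$ has mean at most one for fixed $z$. By Fubini's theorem and Markov's inequality, for every $t$,
$$
\int\exp\big(|X-\bar X|/\epsilon-\bar X\big)\,d\pi\le T^3 .
$$
Write $\mathrm{KL}(q)$ for relative entropy with respect to $\pi$. Splitting at $X=\bar X/2$ gives the first bound below, and Lemma C.1 gives the second for every $q$:
$$
\int e^{\bar X/2-X}d\pi\le2T^3,\qquad \mathbb E_q|X-\bar X|\le\epsilon\big(\mathbb E_q\bar X+\mathrm{KL}(q)+3L\big). \tag{6}
$$

**(G3)** Lemma C.2 holds with $\Lambda=L$ for each of the $O(T)$ martingales used below.

For a cutoff $D$, split the accumulated gradient by setting
$$
B_t=\sum_{s<t}\big[\gamma_s(H^{-1}x_s)_{\le D}+\eta_s(\delta_s)_{>D}\big],\qquad N_t=\sum_{s<t}(\gamma_sx_s-\eta_sH\delta_s)_{>D}.
$$
Also let $A_t=\sum_{s<t}\eta_s\delta_s$. Whenever $\tau_t$ is polynomial in $T$, (G3) gives the two bounds in
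$$
\theta_t=-2HB_t-2N_t,\qquad \|N_t\|^2\lesssim(1+\tau_t)D^{1-\alpha},\qquad \|B_t-A_t\|_H^2\lesssim(1+\tau_t)D. \tag{7}
$$
The increment $B_{t+1}-B_t$ has conditional mean $\eta_t\delta_t$, and $\|B_{t+1}-B_t\|_H^2\lesssim D\bar\gamma_t^2$ by (G1). So for a fixed $H$-orthogonal projection $P$,
$$
\|PB_{t+1}\|_H^2-\|PB_t\|_H^2=2\eta_t\langle PB_t,\delta_t\rangle_H+Z_t+\widetilde O(D\bar\gamma_t^2), \tag{8}
$$
where $Z_t$ is a martingale difference of scale $C\bar\gamma_t\|PB_t\|_H$ in the sense of Lemma C.2.

Call a time $t$ *regular* if
$$
m_t\le\Theta\hat m_t,\qquad \sum_{s<t}\eta_s^2R_s\le\Theta u_t\sqrt{\mathcal E_t},\qquad \bar\gamma_s\le\Theta^2\sqrt{\mathcal E_su_s/k_s}\quad(s<t). \tag{9}
$$
Time $0$ is regular. We prove by induction that all times are regular. The implied constants below do not depend on the induction step.

### A.2 Proof of Selection

Fix a regular time and drop its subscript. By (2) and (9),
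$$
\tau\le Cu,\qquad 1+\tau\gtrsim u,\qquad \kappa\le Ck,\qquad 1+\kappa\gtrsim k,\qquad \log m\le CL .
$$
Given $\mathcal F_s$, the variable $\phi_s(z)$ is sub-exponential with scale $C\bar\gamma_s\|z\|_H$. Its second moment is $\bar\gamma_s^2\|z\|_H^2+2\eta_s^2\langle\delta_s,z\rangle_H^2$.

Let $\varrho=\Theta\sqrt{k/u}$, so that $\bar\gamma_s\varrho\le\epsilon/\Theta$. For $\|z\|_H\le\varrho$, truncation at $\epsilon^2$ removes at most a fraction $Ce^{-c\Theta}$ of the second moment. Since $\bar X$ is nondecreasing along rays, we obtain
$$
(1-\epsilon)\,\tau\min\{\|z\|_H,\varrho\}^2\le\bar X(z)\le\min\{3\tau,\ \tau+\epsilon u\}\,\|z\|_H^2 . \tag{10}
$$

We next construct trial measures. Under the Gaussian measure $e^{\kappa-\tau\|z\|_H^2}\pi$, each $\phi_s$ is centered with variance
$$
\gamma_s^2\sum_i\frac{x_{s,i}^2}{1+2\tau\lambda_i}\lesssim\bar\gamma_s^2\,\frac ku\le\frac{\epsilon^2}{\Theta^4}.
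$$
Condition this measure on the symmetric event $\{\max_s|\phi_s|\le\epsilon/2\}$, which has probability at least $1-\epsilon/2$. Call the resulting centered measure $q_0$, and let $q_h$ be its translate by $h\in\ell_2$. Define
$$
J(q)=\mathrm{KL}(q)+\tau\,\mathbb E_q\|z\|_H^2,\qquad \Phi(h)=\kappa+\tfrac12\|h\|^2+\tau\|h\|_H^2 .
$$
The construction, Lemma C.1, (6) and (10) give
$$
J(q_h)\le\Phi(h)+\epsilon,\qquad \mathbb E_{q_0}\|z\|_H^2\lesssim k/u,\qquad \mathbb E_{q_0}X\le C(k+L). \tag{11}
$$

**Lemma A.1 (Localization).** At a regular time,
$$
\int(\rho/m)^3e^X\,d\pi\le e^{C(k+L)},\qquad \mathrm{KL}(p)+\mathbb E_p\bar X\lesssim k,
$$
$$
\mathbb E_p\|z\|_H^2\lesssim k/u,\qquad \mathbb E_p\big[\|z\|_H^2\,\mathbf 1_{\|z\|_H>\varrho}\big]\le e^{-\Theta}.
$$

*Proof.* Let $q\propto\rho^3e^X\pi$ and $h=\frac13\mathbb E_qz$. We have $\phi_s<1$ $q$-almost surely, so $\phi_s(h)\le1/3$. Hence $1-\phi_s\ge1/2$ under $q_h$, and Taylor's formula gives
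$$
\mathbb E_{q_h}\log\rho\ge\sum_s2\log(1-\phi_s(h))-4\,\mathbb E_{q_0}X .
$$
The function $2\log(1-a/3)-\frac23\log(1-a)$ vanishes at $0$ and has derivative $\frac{4a}{3(1-a)(3-a)}$. It is therefore at least $\frac19\min\{a^2,\epsilon^2\}$ for all $a<1$. By Jensen's inequality,
$$
\sum_s2\log(1-\phi_s(h))\ge\tfrac19\,\mathbb E_q[3\log\rho+X].
$$
Lemma C.1 also gives $\mathrm{KL}(q_h)=\mathrm{KL}(q_0)+\frac12\|h\|^2\le Ck+\frac19\mathrm{KL}(q)$. Therefore
$$
\log m\ge\mathbb E_{q_h}\log\rho-\mathrm{KL}(q_h)\ge\tfrac19\log\int\rho^3e^Xd\pi-C(k+L).
$$
Since $\log m\le CL$, this proves the first claim. Jensen's inequality then gives $\mathrm{KL}(p)\le\frac12\log\int(\rho/m)^3d\pi\le C(k+L)$.

For small $c$ we have $\int e^{3c\|z\|_H^2}d\pi\le C$. Hölder's inequality with three equal exponents, together with (6), yields
$$
\mathbb E_p\exp\big(\bar X/6+c\|z\|_H^2\big)\le e^{C(k+L)}.
$$
By (10), the exponent is at least $c'(1+\tau)\min\{\|z\|_H,\varrho\}^2+\frac c2\|z\|_H^2$. Since $(1+\tau)\varrho^2\gtrsim\Theta^2k$, the tail estimate follows. The two remaining bounds follow from it and Jensen's inequality. ∎

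Since $\|w\|_H\le m\,\mathbb E_p\|z\|_H$ and $T\mathcal E\ge k$, at every regular time we obtain
$$
1+R_t\lesssim(1+m_t/\hat m_t)^2\,T\mathcal E_t/k_t,\qquad\text{and hence}\qquad R_t\le T,\quad \eta_t(1+R_t)\le\hat m_t/\Theta . \tag{12}
$$

**Lemma A.2 (Total weight).** At a regular time,
$$
\log m\le\langle\theta,\mu\rangle-\Phi(\mu)+\widetilde O(\epsilon k). \tag{13}
$$
If $h$ is a multiple of some $w^*_{\le n}$ with $1\le n\le T$, and $\|h\|_H^2\lesssim k/u$, then
$$
\log m\ge\langle\theta,h\rangle-\Phi(h)-\tfrac12\|h\|^2-\widetilde O(\epsilon k). \tag{14}
$$

*Proof.* By (3), $\log m=\langle\theta,\mu\rangle-\mathbb E_p\sum_sg(\phi_s)-\mathrm{KL}(p)$. By (6), (10) and Lemma A.1,
$$
\mathbb E_p\sum_sg(\phi_s)\ge(1-\epsilon)\,\mathbb E_pX\ge\tau\,\mathbb E_p\|z\|_H^2-\widetilde O(\epsilon k).
$$
Now (13) follows from $J(p)\ge\Phi(\mu)$, which is part of Lemma C.1.

For (14), (G1) gives $|\phi_s(h)|\lesssim\bar\gamma_s\|h\|_H$, so $|\phi_s(h)|\le\epsilon/2$. Thus $|\phi_s|\le\epsilon$ under $q_h$. By (6), (10) and (11),
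$$
\mathbb E_{q_h}\sum_sg(\phi_s)\le(1+\epsilon)\,\mathbb E_{q_h}X\le\tau\,\mathbb E_{q_h}\|z\|_H^2+\tfrac12\|h\|^2+\widetilde O(\epsilon k).
$$
Insert this into $\log m\ge\mathbb E_{q_h}\log\rho-\mathrm{KL}(q_h)$ and use $J(q_h)\le\Phi(h)+\epsilon$. ∎

We record one consequence, for a regular time $t$ and a cutoff $D=D_n$ with $n\ge t$. By (7), $\|N_t\|^2\lesssim k_t(k_t/D)^{\alpha-1}$. So $2\|N_t\|^2$ and the error terms in (13) and (14) add up to at most $\frac12\vartheta_t(1+\kappa_t)$, where
$$
\vartheta_t=L^C\big(\epsilon_t+(k_t/D)^{\alpha-1}\big)\le1 .
$$
Set $Q_t=\frac12\|\mu_t\|^2+2\|N_t\|^2$, so that $Q_t\ge2|\langle N_t,\mu_t\rangle|$. Multiplying (13) by $m_t$ and using $m\log m\ge m-1$ gives
$$
\langle\theta_t,w^t\rangle-m_tQ_t\ge\tfrac12m_t(1+\kappa_t)-1. \tag{15}
$$

### A.3 Proof of Estimation

**Lemma A.3.** Let $1\le n\le T$, and suppose that the times $0,\dots,n-1$ are regular. With cutoff $D_n$,
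$$
\|B_n\|_H+\|A_n\|_H\lesssim S_n\sqrt{\mathcal E_n}.
$$

*Proof.* Scales without a subscript refer to time $n$. On a block of $\lceil T/L\rceil$ steps the step size changes by a bounded factor. Applying (9) at the end of each block, and (12) to the last step, gives
$$
\sum_{t<n}(1+R_t)\lesssim T,\qquad \tau_n\le Cu .
$$
Let $e=w^*_{\le D}/\|w^*_{\le D}\|_H$. Then $\|e\|\le CW$ and $\langle N_t,e\rangle=0$.

*The component along $e$.* For $t<n$, apply (14) with $h=\pm\sqrt{k_t}\,e/V$. This vector satisfies $\|h\|_H^2\le k_t/u_t$ and $\|h\|^2\le Ck_t$. We get
$$
2|\langle B_t,e\rangle_H|=|\langle\theta_t,e\rangle|\lesssim\sqrt{k_t}\,V\le\omega S. \tag{16}
$$

*The orthogonal component.* Let $P$ be the $H$-orthogonal projection onto $e^\perp$. Put $a_t=\langle\mu_t,e\rangle_H$ and $\Delta_t=\langle\theta_t,\mu_t-a_te\rangle-Q_t$. By (7),
$$
2\langle PB_t,w^t\rangle_H=-m_t\langle\theta_t,\mu_t-a_te\rangle-2m_t\langle N_t,\mu_t\rangle\le-m_t\Delta_t .
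$$
We bound $\Delta_t$ from below in two ways. First, $m_t|a_t|\le\|w^t\|_H$ and $\omega S\ge1$, so (15) and (16) give
$$
m_t\Delta_t\ge\tfrac12m_t(1+\kappa_t)-\widetilde O\big((1+\|w^t\|_H)\,\omega S\big). \tag{17}
$$
Second, compare (13) with (14) at $h=a_te$. Since $a_t^2\le\|\mu_t\|_H^2\lesssim k_t/u_t$, this choice is allowed and the terms containing $\tau_t$ have a favorable sign. We find $\Delta_t\ge-a_t^2\|e\|^2-\frac12\vartheta_t(1+\kappa_t)$, and hence
$$
m_t\Delta_t\ge-\tfrac12\vartheta_tm_t(1+\kappa_t)-\widetilde O\big(\|w^t\|_H\sqrt{k_t/u_t}\,W^2\big). \tag{18}
$$

We claim that
$$
-\eta_tm_t\Delta_t\lesssim(1+\|w^t\|_H)\,u\mathcal E .
$$
If $V=W$, then $\omega=\mathcal E$, and (17) suffices because $\eta S=u$. If $V=\sqrt u$, add $\vartheta_t$ times (17) to (18). The terms containing $\kappa_t$ cancel. The remaining terms are controlled by (4), (5) and $\eta_t\epsilon_t\le\eta\epsilon$:
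$$
\eta_t\sqrt{k_t/u_t}\,W^2\le\omega W^2=u\mathcal E,\qquad \eta_t\vartheta_t\,\omega S\lesssim u\omega\big(\epsilon+(k/D)^{\alpha-1}\big)\le2u\mathcal E .
$$
This proves the claim.

Let $Y=\max_{t\le n}\|PB_t\|_H$. We have $\|Pw^*\|_H=\|w^*_{>D}\|_H\le C\sqrt{\mathcal E}$. Summing (8) and using (G3) yields
$$
Y^2\lesssim Tu\mathcal E+YS\sqrt{\mathcal E}+Y\sqrt u+Du .
$$
Since $Tu=S^2$ and $Du\le S^2\mathcal E$, we obtain $Y\lesssim S\sqrt{\mathcal E}$. Together with (16) and $\omega\le\sqrt{\mathcal E}$, this bounds $B_{n-1}$. Both $B_n-B_{n-1}$ and $B_n-A_n$ have $H$-norm $\widetilde O(\sqrt{Du})$, which finishes the proof. ∎

### A.4 Proof of Stability

**Lemma A.4.** Every time $n\le T$ is regular. Moreover $m_n\lesssim\hat m_n$ and $\sum_{t<n}\eta_tR_t\lesssim S_n\sqrt{\mathcal E_n}$.

*Proof.* The case $n=0$ is clear. Assume that the times before $n$ are regular. For $t<n$, (G1), Lemma A.1 and (12) give
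$$
\mathbb E_{p_t}\phi_t^2\lesssim\sqrt{\mathcal E_t}\,\eta_t(1+R_t)/\hat m_t\le\Theta^{-1}.
$$
Since $m_{t+1}\le m_t\,\mathbb E_{p_t}(1-\phi_t)^2$, we have $m_{t+1}\le4m_t$ and
$$
m_{t+1}-m_t\le-2\eta_t\langle\delta_t,w^t\rangle_H+Z_t'+\widetilde O\Big(\frac{m_t}{\hat m_t}\sqrt{\mathcal E_t}\,\eta_t(1+R_t)\Big). \tag{19}
$$
Here $Z_t'$ is a martingale difference of scale $C\eta_t(1+R_t)$. By (G3), (12) and the AM–GM inequality, every nonempty interval $I\subset[0,n)$ satisfies
$$
\Big|\sum_{I}Z'_t\Big|\le CL\Big(\sum_I\eta_t^2\Big)^{1/2}+\tfrac14\sum_I\eta_tR_t+\max_I\hat m_t\le\tfrac14\sum_I\eta_t(1+R_t)+2\max_I\hat m_t . \tag{20}
$$

*The total weight.* Choose $C_*$ so that $\|w^t\|_H>C_*$ implies $2\langle\delta_t,w^t\rangle_H\ge1+R_t$. Let $t'<n$ be the last time with $\|w^{t'}\|_H\le C_*$, which exists because $w^0=0$. With cutoff $D_{t'}$, the left side of (15) at time $t'$ is at most $-2\langle B_{t'},w^{t'}\rangle_H$. Lemma A.3 therefore gives $m_{t'}\lesssim\hat m_{t'}$, and this is immediate if $t'=0$.

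Summing (19) over $t'<t<n$ and using (20),
$$
m_n\le\widetilde O\Big(\max_{t'\le t<n}\hat m_t\Big)-\tfrac12\sum_{t'<t<n}\eta_t .
$$
The function $\log\hat m$ is Lipschitz in $\log k$, so $|\hat m_t-\hat m_{t-1}|\le CL\hat m_t/T\le\eta_t/\Theta$. The maximum above is thus at most $2\hat m_n+\Theta^{-1}\sum_{t'<t<n}\eta_t$. Hence $m_n\lesssim\hat m_n$. The same argument applies, with the same constant, at all earlier times.

*The accumulated risk.* Sum (19) over all $t<n$. We have
$$
\sum_{t<n}\eta_t\langle\delta_t,w^t\rangle_H=\sum_{t<n}\eta_tR_t+\langle A_n,w^*\rangle_H .
$$
Use $m_n\ge0$, the bounds $m_t\lesssim\hat m_t$, and the first bound in (20). After absorbing the multiples of $\sum\eta_tR_t$,
$$
\sum_{t<n}\eta_tR_t\lesssim\|A_n\|_H+\sqrt{u_n}+\max_{t<n}\hat m_t+\sum_{t<n}\eta_t\sqrt{\mathcal E_t}\lesssim S_n\sqrt{\mathcal E_n}.
$$
The last step uses Lemma A.3 and the monotonicity of $\eta\sqrt{\mathcal E}$.

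Multiplying by $\eta_n$ gives the second condition of (9), since $\Theta$ exceeds every fixed power of $L$. The first condition was shown above, and the third follows from (12). So time $n$ is regular. ∎

### A.5 Proof of Main Results

*Proof of Theorem 4.1.* We have $\sum_{t<T}\eta_t\gtrsim S_T$. By Lemmas A.3 and A.4, the infinite-width run satisfies
$$
R(\bar w)=\|A_T\|_H^2\Big/\Big(\sum_{t<T}\eta_t\Big)^2\lesssim\mathcal E_T .
$$
For the stated $K$, $\mathcal E_T$ is at most a constant times the claimed bound.

Draw a sketch independently of this run, and let $\widetilde w^t=\frac1M\sum_j\rho_t(z_j)z_j$. Conditionally on a run in the good event, Lemma A.1 and Hölder's inequality give
$$
\mathbb E\|\widetilde w^t-w^t\|_H^2\le\frac1M\int\rho_t^2\|z\|_H^2\,d\pi\le\frac{e^{C(K+L)}}M .
$$
This $C$ does not depend on $C_0$, and $\ell\ge C_0\max\{K,L\}$. So for large $C_0$ the right side is at most $T^{-6}$. Consequently $\max_{t<T}\|\widetilde w^t-w^t\|_H\le T^{-2}$ with probability $1-o(1)$.

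Now couple the width-$M$ run to the infinite-width run. Both use the same $x_t$. Given the past, the sketch and $x_t$, their residuals are Gaussian with variance $\sigma^2$, and we couple them maximally. Each run has its correct law, and the infinite-width run remains independent of the sketch.

As long as the residuals have agreed, the width-$M$ iterate is exactly $\widetilde w^t$. The next residuals then differ with probability at most $\|\widetilde w^t-w^t\|_H/\sigma$, averaged over $x_t$. A union bound shows that all residuals agree with probability $1-o(1)$. The two outputs then differ by at most $T^{-2}$ in $H$-norm. ∎

*Proof of Corollaries 4.3 and 4.4.* All failure probabilities in the proofs of both theorems are $o(1)$. By (12), Lemma A.4 and the coupling, the width-$M$ run has $\bar\gamma_t^2\lesssim\mathcal E_TK^{\alpha-1}$ and $1+\sum\eta_tR_t\le\sum\eta_t$. With probability $1-o(1)$ we also have $\max_{j,t}|\langle z_j,x_t\rangle|\lesssim\sqrt\ell$. Therefore
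$$
\max_{j,t}\phi_t(z_j)^2\lesssim\ell\,\mathcal E_TK^{\alpha-1}.
$$
If $\ell\le T^{c_0}$ and $c_0$ is small, the run is thus stable and no weight changes sign. Theorems 4.1 and 4.2 give Corollary 4.3.

If $K=K_*$, then $\mathcal E_T=T^{-1+1/\beta}$. For $\ell\le2C_0K_*$ the last display is $\widetilde O(T^{-1+1/\beta}K_*^\alpha)$. This tends to zero when $\alpha(2\alpha-\beta)<(\beta-1)(2\alpha-1)$, which is the stated condition. The rectifier is then never active. ∎

## B Proof of the Lower Bound

Set $\eta_t=0$ from the first violation of stability onward. This leaves stable runs unchanged, so we may assume $\bar\gamma_t\le\ell^{-3}$ throughout.

We keep the definitions of the random quantities in Appendix A, with two changes. The filtration now includes the sketch, and $m_t,p_t,\mu_t$ and $\mathrm{KL}$ refer to the empirical measure $\pi_M$ of the rows. In particular $\mathrm{KL}\le\ell$. Redefine the scales by
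$$
D=(T\ell^{\alpha-1})^{\frac1{\alpha+\beta-1}},\qquad \mathcal E=D^{1-\beta},\qquad W=D^{\frac{\alpha-\beta+1}2},\qquad D_0=\lfloor\sqrt W\rfloor .
$$
Choose $c_0$ so small that $\ell^{\alpha+2}\le\min\{D_0,D_0^{\alpha-1}\}$ and $W\le T$. Define $B_t$ and $N_t$ with cutoff $D_0$. The first two bounds of (G1) still hold with probability $1-o(1)$, and hence so does (8).

For a small constant $c_1\le1$ and $\tau\ge0$, put
$$
k=\min\{(1+\tau)^{1/\alpha},\,c_1\ell\},\qquad \Gamma=(1+\tau)k^{1-\alpha},\qquad \chi=\Gamma/\sqrt k .
$$
A subscript $t$ now means evaluation at $\tau_t\le T$. The function $\chi\ge1$ is nondecreasing, and $\chi^2\ge\Gamma\ge(1+\tau)\ell^{1-\alpha}$.

Let $D'=DL^{C_2}$, and let $d$ be the Euclidean unit vector along the restriction of $w^*$ to $(D',2D']$. The constant $C_2$ is fixed at the end, and no earlier constant depends on it.

**Lemma B.1 (Geometry of the sketch).** With probability $1-o(1)$, the following hold.

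1. Every row satisfies $c\ell^{1-\alpha}\le\|z_j\|_H^2\le C\ell$ and $\|(z_j)_{>D_0}\|_H^2\le CD_0^{1-\alpha}$.
2. For every distribution $q$ on the rows and every $\tau\in[0,T]$,
$$\mathrm{KL}(q)+\tau\,\mathbb E_q\|z\|_H^2\ge c\Gamma-C\log L,\qquad \langle d,\mathbb E_qz\rangle^2\le4(\mathrm{KL}(q)+\log L).$$
3. For each power of two $k'\in[1,c_1\ell]$ there is $\nu\ge0$ such that $w_\nu=\int z\nu\,d\pi_M$ satisfies $R(w_\nu)\le C\mathcal E$, and
$$\int\nu\,\big(k'+\log_+\nu+k'^{\alpha}\|z\|_H^2\big)\,d\pi_M\lesssim W\sqrt{k'} .$$

*Proof.* (1) The upper bounds follow from Markov's inequality applied to
$$
\int e^{c\|z\|_H^2}d\pi\le C,\qquad \int e^{cD_0^\alpha\|z_{>D_0}\|_H^2}d\pi\le e^{CD_0}.
$$
For the lower bound take $\tau=(C\ell)^\alpha$ with $C$ large. Then $\pi(\|z\|_H^2\le\ell/\tau)\le e^{\ell-\kappa(\tau)}\le M^{-2}$. Take a union bound over the rows.

(2) By Markov's inequality, $\int e^{\langle d,z\rangle^2/4}d\pi_M\le L$, and $\int e^{-\tau\|z\|_H^2}d\pi_M\le L^2e^{-\kappa(\tau)}$ for all dyadic $\tau\in[1,T]$. Lemma C.1 gives the second claim. It also gives the first when $k<c_1\ell$, since then $\Gamma=(1+\tau)^{1/\alpha}$. When $k=c_1\ell$, use the lower bound in (1).

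(3) Let $h=\sqrt{k'}\,w^*_{\le D}/W$ and $q=\mathcal N(h,(I+2k'^{\alpha}H)^{-1})$, and set $\nu=(W/\sqrt{k'})\,dq/d\pi$. Since $W^2\ge\ell^\alpha$, we have $\|h\|^2+k'^\alpha\,\mathbb E_q\|z\|_H^2\le Ck'$. Also $dq/d\pi\le e^{Ck'+\langle h,z\rangle}$.

The displayed integral therefore has expectation $\widetilde O(W\sqrt{k'})$. For small $c_1$,
$$
\mathbb E\|w_\nu-w^*_{\le D}\|_H^2\le W^2e^{Ck'}/M\le T^{-3}.
$$
Apply Markov's inequality to the $O(L)$ values of $k'$. ∎

**Lemma B.2.** With probability $1-o(1)$, for all $t\le T$,
$$
2\langle B_t,\delta_t\rangle_H+\frac{\chi_t}{L}\,|\langle d,w^t\rangle|\le\widetilde O(W\chi_t)+C\sqrt{\mathcal E}\,\|B_t\|_H . \tag{21}
$$

*Proof.* Condition on a sketch satisfying Lemma B.1. Each $\phi_s(z_j)$ is conditionally sub-exponential with scale $C\ell^{-5/2}$. So with high probability all of them are at most $1/\ell$ in absolute value.

Define $X$ and $\bar X$ as in (G2), with $\epsilon=1/\ell$. As in (10), $\frac12\tau_t\|z_j\|_H^2\le\bar X(z_j)\le3\tau_t\|z_j\|_H^2$. The processes $e^{\ell^2(X-2\bar X)}$ and $e^{\ell^2(\bar X/2-X)}$ are supermartingales. A union bound gives $\bar X/2-1\le X\le2\bar X+1$ for all rows and times.

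Lemma C.2 with $\Lambda=\ell$ gives
$$
|\langle N_t,z_j\rangle|\le C\ell\sqrt{(1+\tau_t)D_0^{1-\alpha}}\le\sqrt{\Gamma_t}.
$$
By (3), dropping the subscript $t$,
$$
c\tau\|z_j\|_H^2-C\sqrt\Gamma\le-2\langle B,z_j\rangle_H-\log\rho(z_j)\le C\tau\|z_j\|_H^2+C\sqrt\Gamma .
$$

Integrate the left inequality against $\rho\,\pi_M$. By Lemma B.1(2),
$$
-2\langle B,w\rangle_H\ge m\big(\log m+c\,\mathrm{KL}(p)+c\Gamma-C\log L\big).
$$
Integrate the right inequality against $\nu\,\pi_M$, taking $k'\in(k/2,k]$ in Lemma B.1(3). Since $\nu\log\rho\le\rho+\nu\log_+\nu$,
$$
-2\langle B,w_\nu\rangle_H\le m+\widetilde O(W\chi).
$$
Subtract the two bounds and use $m(1+C\log L)-m\log m\le L^C$:
$$
2\langle B,w-w_\nu\rangle_H+c\,m\,(\mathrm{KL}(p)+\Gamma)\le\widetilde O(W\chi).
$$

Finally, $\chi\sqrt{1+\mathrm{KL}(p)}\le C(\mathrm{KL}(p)+\Gamma)$. When $k<c_1\ell$ this is the AM–GM inequality, since $\chi^2=\Gamma$. When $k=c_1\ell$ it follows from $\mathrm{KL}(p)\le\ell$. Lemma B.1(2) and $\|w_\nu-w^*\|_H\le C\sqrt{\mathcal E}$ now give (21). ∎

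*Proof of Theorem 4.2.* **Step I: the iterates.** Put $\Sigma_n=\sum_{t<n}\eta_t$. By the Cauchy–Schwarz inequality,
$$
\Sigma_n\le\sqrt{T\tau_n}/\sigma\le C\chi_n\sqrt{T\ell^{\alpha-1}}=C\chi_nW/\mathcal E .
$$
Let $Y_n=\max_{t\le n}\|B_t\|_H$. Sum (8) with $P=I$, and use (21) and Lemma C.2:
$$
Y_n^2\lesssim\Sigma_nW\chi_n+Y_n\Sigma_n\sqrt{\mathcal E}+Y_n\sqrt{\tau_n}+D_0(1+\tau_n).
$$
Since $D_0(1+\tau_n)\le\chi_n^2W^2$, we get $Y_n\lesssim\chi_nW/\sqrt{\mathcal E}$. Substituting this into (21) gives
$$
|\langle d,w^t\rangle|\lesssim W\big(1+\sqrt{R_t/\mathcal E}\big).
$$
So for each $t$, either $R_t\ge\mathcal E$ or $|\langle d,w^t\rangle|\lesssim W$.

**Step II: the average.** Multiply (21) by $\eta_t/\chi_t$, sum over $t$, and use (8):
$$
\frac1L\sum_t\eta_t|\langle d,w^t\rangle|\le\widetilde O(W\Sigma_T)+\sum_t\frac{\|B_t\|_H^2-\|B_{t+1}\|_H^2}{\chi_t}+\sum_t\frac{Z_t}{\chi_t}+\widetilde O\Big(D_0\sum_t\bar\gamma_t^2\Big).
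$$
The first sum on the right is nonpositive, because $B_0=0$ and $\chi_t$ is nondecreasing.

The additional hypothesis gives $\Sigma_T\ge1/\ell$ and $\sum_t\bar\gamma_t\le C\sqrt\ell\,\Sigma_T$. Summing the increments of $B_t$ then gives $Y_T\lesssim\sqrt{D_0\ell}\,\Sigma_T$. Moreover
$$
\sum_t\bar\gamma_t^2/\chi_t^2\le\ell^{\alpha-1}\sum_t\bar\gamma_t^2/(1+\tau_t)\lesssim\ell^{\alpha-1}.
$$
By Lemma C.2, the last two terms are $\widetilde O(\ell^\alpha D_0\Sigma_T)$, and $\ell^\alpha D_0\le W$. Hence $|\langle d,\bar w\rangle|\lesssim W$.

**Step III: the risk.** We have $\langle d,w^*\rangle\ge cWL^{C_2/2}$. For large $C_2$, the bounds $|\langle d,w\rangle|\lesssim W$ from Steps I and II imply $|\langle d,w\rangle|\le\frac12\langle d,w^*\rangle$. For any such $w$,
$$
R(w)\ge cD'^{-\alpha}\langle d,w^*\rangle^2\ge cD'^{\,1-\beta}\gtrsim\mathcal E .
$$
This completes the proof. ∎

## C Auxiliary Lemmas

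**Lemma C.1.** For a probability measure $\pi'$ and a function $F$ with $0<\int e^Fd\pi'<\infty$,
$$
\log\int e^Fd\pi'=\sup_q\{\mathbb E_qF-\mathrm{KL}(q\,\|\,\pi')\}.
$$
The supremum runs over $q$ of finite relative entropy, and is attained at $q\propto e^F\pi'$ when that measure qualifies.

For the Gaussian measure $\pi$, define
$$
\kappa(\tau)=-\log\int e^{-\tau\|z\|_H^2}d\pi=\tfrac12\sum_i\log(1+2\tau\lambda_i).
$$
Then $c(1+\tau)^{1/\alpha}\le1+\kappa(\tau)\le C(1+\tau)^{1/\alpha}$. If $\mathrm{KL}(q\|\pi)<\infty$, the mean $h$ of $q$ lies in $\ell_2$, and with $q'$ the centered translate of $q$,
$$
\mathrm{KL}(q\|\pi)=\mathrm{KL}(q'\|\pi)+\tfrac12\|h\|^2,\qquad \mathrm{KL}(q\|\pi)+\tau\,\mathbb E_q\|z\|_H^2\ge\kappa(\tau)+\tfrac12\|h\|^2+\tau\|h\|_H^2 .
$$

*Proof.* The first identity is the Gibbs variational principle. Applied to $F=\langle h_{\le n},z\rangle$, it shows that $h\in\ell_2$. The entropy identity then follows from the Cameron–Martin formula. For the last inequality, apply the variational principle to $q'$ with $F=-\tau\|z\|_H^2$. The estimate of $\kappa$ follows by splitting its sum at $i=(1+\tau)^{1/\alpha}$. ∎

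A Hilbert-space-valued martingale difference $Z_s$ has *scale* $b_s$ if $b_s$ is $\mathcal F_s$-measurable and $\mathbb E[e^{\|Z_s\|/b_s}\mid\mathcal F_s]\le2$. The centered product of a conditionally Gaussian scalar and a conditionally Gaussian vector has scale $C$ times the product of their conditional $L^2$ norms. This covers every martingale to which we apply the next lemma.

**Lemma C.2.** Let $\Lambda\ge L$. With probability at least $1-e^{-10\Lambda}$, every interval $I\subset[0,T)$ with $\sum_Ib_s^2\le4^T$ satisfies
$$
\Big\|\sum_{s\in I}Z_s\Big\|\le C\Lambda\Big[\Big(\sum_{s\in I}b_s^2\Big)^{1/2}+2^{-T}\Big].
$$

*Proof.* We use Bernstein's inequality in Hilbert space (Pinelis, 1994, Theorem 3.3) in the following form. If $\sum_s\mathbb E[\|Z_s\|^j\mid\mathcal F_s]\le2\,j!\,b^j$ almost surely for all $j\ge2$, then some partial sum exceeds $rb$ in norm with probability at most $2e^{-cr}$, for $r\ge1$.

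Fix the left endpoint of $I$ and $b=2^i$ with $|i|\le T$. Stop before $\sum b_s^2$ exceeds $b^2$, and apply the inequality with $r=C\Lambda$. A union bound over the $O(T^2)$ choices finishes the proof. ∎

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- F. Bach and E. Moulines (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.
- B. Bordelon, A. Atanasov and C. Pehlevan (2025). How feature learning can improve neural scaling laws. *ICLR*. arXiv:2409.17858.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- S. Ding, H. Zhang, H. Zhao and C. Fang (2025). Scaling law for stochastic gradient descent in quadratically parameterized linear regression. arXiv:2502.09106.
- D. Ferbach, K. Everett, G. Gidel, E. Paquette and C. Paquette (2025). Dimension-adapted momentum outscales SGD. arXiv:2505.16098.
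- J. Z. HaoChen, C. Wei, J. D. Lee and T. Ma (2021). Shape matters: understanding the implicit bias of the noise covariance. *COLT*.
- D. van der Hoeven, T. van Erven and W. Kotłowski (2018). The many faces of exponential weights in online learning. *COLT*.
- J. Kaplan et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- L. Lin, J. Wu, S. M. Kakade, P. L. Bartlett and J. D. Lee (2024). Scaling laws in linear regression: compute, parameters, and data. arXiv:2406.08466.
- S. Mei, T. Misiakiewicz and A. Montanari (2019). Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. arXiv:1902.06015.
- Z. Mhammedi and W. M. Koolen (2020). Lipschitz and comparator-norm adaptivity in online learning. *COLT*. arXiv:2002.12242.
- S. Pesme, L. Pillaud-Vivien and N. Flammarion (2021). Implicit bias of SGD for diagonal linear networks: a provable benefit of stochasticity. arXiv:2106.09524.
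- L. Pillaud-Vivien, A. Rudi and F. Bach (2018). Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. arXiv:1805.10074.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.
- Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor and P. Auer (2012). PAC-Bayesian inequalities for martingales. *IEEE Transactions on Information Theory* 58.
- H. Wan and C. Fang (2026). Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755.
- H. Zhang, Y. Liu, Q. Chen and C. Fang (2024). The optimality of (accelerated) SGD for high-dimensional quadratic optimization. arXiv:2409.09745.
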